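# The Speedup–Accuracy Staircase of Step Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-parallel training, as proposed in PASO (Lu et al., 2026), aims to reproduce $T$ steps of a stochastic optimizer in $K$ rounds of $p$ simultaneous gradient evaluations. PASO reports speedups $S=T/K$ close to $p$. We determine what such speedups cost in worst-case accuracy, for minibatch losses with $L$-Lipschitz gradients of norm at most $M$.

1. Fix $p$ and the horizon $\eta LT$, and let the step size $\eta$ tend to zero. For every integer $r\ge1$, the largest asymptotic speedup compatible with error $O(\eta^r)$ in the final iterate is exactly $S_r=1+(p-1)/r$. This holds for SGD, momentum and Adam, against all adaptive randomized methods, even in dimension one.
2. Consider SGD or momentum on a bounded horizon, with $p$ polynomially smaller than $T$, and $S$ between $S_{r+1}$ and $S_r$ and a constant factor away from both. The randomized minimax error is $\Theta(\eta M\sqrt T(\eta L\sqrt S)^r)$ in every dimension. The deterministic one is $\Theta(\eta MT(\eta LS)^r)$ in dimension at least $(r+3)T$.
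3. For plain SGD on convex losses with $\eta Lp\le1/6$, the deterministic law extends to all horizons, with an extra factor $(1+\eta LT)^{-1/2}$.

A sliding Picard window with a prescribed stride attains the deterministic rates.

## 1. Introduction

Each step of SGD or Adam needs the iterate produced by the step before it. Data, model and pipeline parallelism shorten a step but leave this chain in place. PASO (Lu et al., 2026) attacks the chain itself. It writes the run as a triangular system of equations and applies Picard iteration to a sliding window of $p$ steps.

The efficiency of this approach is governed by the cost ratio $m=pK/T$, the number of gradient evaluations spent per minibatch. Lu et al. prove that exact recovery takes $K\le T$ rounds, and they give a conditional error bound for the sliding window. Their prediction of linear speedup rests on the empirical finding $m\approx1$. They suggest that better equation solvers could improve the efficiency further.

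This paper asks: *with $p$ gradient evaluations per round, how much speedup can any method obtain at a prescribed accuracy?* Answering it requires bounds that do not lose even a constant factor in $m$. We find a staircase. For small step sizes, the best order of accuracy stays constant as the speedup grows, and it drops by one each time the speedup passes one of the thresholds

$$S_r=1+\frac{p-1}{r},\qquad r=1,2,\dots \tag{1}$$

Under PASO's assumptions of Lipschitz and bounded gradients, our contributions are as follows.

- **An exact barrier.** For fixed $p$ and a fixed horizon, error $O(\eta^r)$ is attainable up to asymptotic speedup $S_r$ and no further. The hard instance consists of i.i.d. convex losses on the real line. It applies to SGD, momentum and Adam.
- **Matching error rates.** For SGD and momentum on bounded horizons, with $p\le T^{1-\Omega(1)}$ and $S$ away from the thresholds, we find the minimax error up to constants. The randomized rate holds in every dimension and the deterministic rate in high dimension. Randomization gains a factor $\sqrt T\,S^{r/2}$.
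- **Two extensions in high dimension.** For SGD and momentum, the randomized lower bound also holds on random quadratics, even with Hessian–vector products. For plain SGD on convex losses with $\eta Lp\le1/6$, we find the deterministic rate on arbitrarily long horizons.

## 2. Related Work

**Step Parallelism.** Shih et al. (2023) used sliding-window Picard iteration for diffusion sampling. Zhou et al. (2024) adapted it to optimizer updates, and Lu et al. (2026) to network training. Other approaches use gradient surrogates (Shu et al., 2024), multigrid (Araújo et al., 2026) or Newton iterations (Lim et al., 2024; Gonzalez et al., 2025). These works analyze particular algorithms. Algorithm 1 below is the known sliding window. What we add to it is the optimal stride and a sharp analysis.

**Barriers for Time Parallelism.** Parareal (Lions et al., 2001) with $k$ iterations has parallel efficiency at most about $1/k$; see Minion (2010). Iserles and Nørsett (1990) and Skeel and Tam (1992) proved limits on parallel Runge–Kutta and general linear methods. These results concern fixed families of schemes. The closest antecedent of (1) is the theorem of Snir (1986) that a prefix circuit on $T$ inputs has size plus depth at least $2T-2$. Our barrier can be written $pK+(r-1)K\ge(r-o(1))T$, which has Snir's form at $r=2$. We know of no earlier bound of this kind for approximation by arbitrary adaptive methods.

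**Oracle Lower Bounds.** Parallel lower bounds are known for minimizing a loss (Woodworth et al., 2018) and for sampling (Dogariu, 2026; Kou and Wang, 2026). They do not determine the work needed to reproduce a given run. For sequential ODE solvers, randomization gains half an order (Kacewicz, 2006; Heinrich and Milla, 2008), and the same gain appears here. We borrow random bump functions from that literature, the resisting oracle from Nemirovski and Yudin (1983), and Gaussian conditioning as used by Simchowitz et al. (2018). Our randomized algorithm uses control variates as in SVRG (Johnson and Zhang, 2013).

## 3. Main Results

### 3.1. Preliminary: Optimizers and Step-Parallel Methods

Let $f_t:\mathbb R^d\to\mathbb R$ be the loss on the $t$-th minibatch. We call it *admissible* if $\nabla f_t$ is $L$-Lipschitz and $\|\nabla f_t\|\le M$ everywhere. These are Assumptions O.1 and O.2 of Lu et al.

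**Definition 3.1** (Optimizer). Let $\eta>0$ and $\gamma\in(0,1]$. An optimizer is a sequence of maps $\Phi_t(g)=w_0+\phi_t(g_1,\dots,g_t)$. Here $\phi_t$ is a scalar map applied to each coordinate, $\phi_t(0)=0$, and:

- **(O1)** on $[-M,M]^t$, we have $|\phi_t(g)-\phi_t(g')|\le\eta\sum_{s\le t}|g_s-g'_s|$;
- **(O2)** on $[-\gamma M,\gamma M]^t$, raising one argument by $\delta$ lowers $\phi_t$ by at least $\gamma\eta\delta$.

Its run is $g_t=\nabla f_t(w_{t-1})$, $w_t=\Phi_t(g)$. It is *linear* if $\phi_t(g)=-\eta\sum_{s\le t}\kappa_{t,s}g_s$ with all $\kappa_{t,s}\in[\gamma,1]$.

Plain SGD is linear with $\kappa_{t,s}=1$. Momentum with learning rate $\alpha$ and parameter $\beta$ is linear with $\eta=\alpha/(1-\beta)$ and $\kappa_{t,s}=1-\beta^{t-s+1}$. Adam with $\epsilon>0$ satisfies the definition with $\eta$ proportional to its learning rate (App. G). By Minkowski's inequality, (O1) gives

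$$\|\Phi_t(g)-\Phi_t(g')\|\le\eta\sum_{s\le t}\|g_s-g'_s\|\quad\text{when all }\|g_s\|,\|g'_s\|\le M. \tag{2}$$

**Definition 3.2** (Step-Parallel Method). A $(p,K)$-method knows the optimizer and all parameters, but not the losses. In each of $K\ge1$ rounds it submits at most $p$ pairs $(t,x)$ and receives the gradients $\nabla f_t(x)$. It then outputs $\hat w$. Its choices may depend arbitrarily on earlier answers and, if it is randomized, on its coins. Its *speedup* is $S=T/K$. Its *error* is the supremum of $(\mathbb E\|\hat w-w_T\|^2)^{1/2}$ over admissible losses.

Throughout, $r$ is an integer, $\theta\in(0,1)$ is a margin, and $\tau\ge1$ is a horizon bound. The symbols $\lesssim,\gtrsim,\asymp$ and the phrase "$T$ large" hide constants that depend only on $r,\theta,\gamma,\tau$.

### 3.2. Motivation

The following count is informal. A query at distance $\eta^j$ from the true iterate yields an update with error $\eta^{j+1}$. So a step typically gains one order of accuracy, or *rank*, each time it is queried.

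A step can gain several ranks at once if its predecessors are already accurate. However, among the steps below a given rank, only the earliest is in this position. Each round therefore provides $p$ ordinary gains and about one extra gain for each of the $r-1$ intermediate ranks. Bringing all steps to rank $r$ requires $rT\le(p+r-1)K$, that is, $S\le S_r$.

The proofs must also rule out gains from extrapolation, lucky guesses and adaptive schedules.

### 3.3. Lower Bounds for Randomized Methods

**Theorem 3.3** (Randomized Barrier (see App. B for proof)). *Take any optimizer and any $d\ge1$. Let $r\ge0$, $\eta LT\le\tau$ and $S\ge(1+\theta)S_{r+1}$. There is a distribution on convex admissible losses such that, for i.i.d. $f_1,\dots,f_T$, every $(p,K)$-method satisfies*

$$\|\hat w-w_T\|\gtrsim\eta M\sqrt T\,(\eta L\sqrt S)^r \tag{3}$$

*with probability at least $1/2$.*

These losses have rapidly varying second derivatives. In high dimension, such roughness is unnecessary.

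**Proposition 3.4** (Quadratic Losses (see App. C for proof)). *Under the hypotheses of Theorem 3.3, let the optimizer be linear and $d\ge100(2r+5)T$. There are i.i.d. random quadratic losses such that, for every $(p,K)$-method, the following hold together with probability at least $1/2$: the losses are convex and $L$-smooth, all $\|g_t\|\le M$, and (3) holds. Queries may also ask for function values or Hessian–vector products.*

### 3.4. Lower Bound for Deterministic Methods

Against a deterministic method, an adversary can align the errors of different steps. The next bound has no restriction on the horizon.

**Theorem 3.5** (Deterministic Barrier (see App. D for proof)). *Let the optimizer be linear, $r\ge1$, $\eta Lp\le1$, $d\ge(r+3)T$ and $(1+\theta)S_{r+1}\le S\le p$. For every deterministic $(p,K)$-method, there are convex admissible losses with*

$$\|\hat w-w_T\|\gtrsim\frac{\eta MT\,(\eta LS)^r}{\sqrt{1+\eta LT}}.$$

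### 3.5. Matching Algorithms

Algorithm 1 moves a Picard window at the average rate of $S_r$ steps per round. For plain SGD it is the PASO update with this stride in place of the tolerance test, and with entering weights set to the newest iterate.

---

**Algorithm 1** Sliding Window of Order $r$

1. Set $h_t\leftarrow0$ for $t=1,\dots,T$.
2. For $k=1,2,\dots$, as long as $kS_r<T+p$: simultaneously for all steps $t$ with $t\le kS_r<t+p$, set $h_t\leftarrow\nabla f_t(\Phi_{t-1}(h))$.
3. Return $\hat w_t=\Phi_t(h)$ for $t=0,\dots,T$.

---

**Theorem 3.6** (Sliding Window (see App. E for proof)). *Take any optimizer and admissible losses. Let $r\ge1$, $e\eta LS_r\le1/2$ and $\delta_r=2M(e\eta LS_r)^r$. Algorithm 1 makes at most $p$ queries per round and uses fewer than $(T+p)/S_r\le T/S_r+r$ rounds. For all $t$:*

1. $\|h_t-\nabla f_t(\hat w_{t-1})\|\le\delta_r$;
2. $\|h_t-g_t\|\le e^{\eta LT}\delta_r$ *and* $\|\hat w_t-w_t\|\le e^{\eta LT}\eta T\delta_r$;
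3. $\|\hat w_t-w_t\|\le\delta_r\sqrt{\eta T/L}$ *for plain SGD on convex losses.*

Spending a small fraction of the rounds on randomly sampled steps prevents errors from aligning.

**Theorem 3.7** (Sampled Corrections (see App. F for proof)). *Let the optimizer be linear, $r\ge1$, $\eta LT\le\tau$, $p\le T^{1-\theta}$ and $T$ large. There is a randomized method with at most $p$ queries per round, at most $(1+\theta)T/S_r$ rounds, and error $\lesssim\eta M\sqrt T(\eta L\sqrt p)^r$.*

### 3.6. The Complete Trade-off

**Corollary 3.8** (Exact Speedup). *Fix $p,d,L,M,\gamma$ and $r\ge1$, and let $T\to\infty$ with $\eta LT$ constant. For any optimizer, methods with error $O(\eta^r)$ satisfy $\limsup S\le S_r$. Algorithm 1 has error $O(\eta^r)$ and $S\to S_r$.*

*Proof.* If $S\ge(1+\theta)S_r$ along a subsequence, Theorem 3.3 with $r-1$ in place of $r$ gives error $\Omega(\eta^{r-1/2})$ there. The second claim follows from Theorem 3.6. ∎

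**Corollary 3.9** (Minimax Error). *Let $r\ge1$ and $(1+\theta)S_{r+1}\le S\le S_r/(1+\theta)$. Write $\varepsilon_{\rm rand}$ and $\varepsilon_{\rm det}$ for the least errors of randomized and deterministic $(p,K)$-methods.*

*(a) For a linear optimizer with $\eta LT\le\tau$, $p\le T^{1-\theta}$ and $T$ large,*

$$\varepsilon_{\rm rand}\asymp\eta M\sqrt T(\eta L\sqrt S)^r\quad(d\ge1),\qquad\varepsilon_{\rm det}\asymp\eta MT(\eta LS)^r\quad(d\ge(r+3)T).$$

*(b) For plain SGD on convex admissible losses, with $\eta Lp\le1/6$, $p\le\theta T$ and $d\ge(r+3)T$,*

$$\varepsilon_{\rm det}\asymp\frac{\eta MT(\eta LS)^r}{\sqrt{1+\eta LT}}.$$

*Proof.* Here $S\asymp S_r\asymp p$ and $K\ge(1+\theta)T/S_r$, so both algorithms fit the budget. Combine Theorems 3.3 and 3.5–3.7. For (b), use part 2 of Theorem 3.6 when $\eta LT\le1$ and part 3 otherwise. ∎

## 4. Efficiency Analysis

*Table 1.* Optimal values over all methods, in the limit of Corollary 3.8.

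| Error | Largest speedup $S$ | Least cost ratio $m=p/S$ | $S$ at $p=7$ |
|---|---|---|---|
| $O(\eta)$ | $p$ | $1$ | $7$ |
| $O(\eta^2)$ | $(p+1)/2$ | $2p/(p+1)$ | $4$ |
| $O(\eta^r)$ | $1+(p-1)/r$ | $rp/(p+r-1)$ | $1+6/r$ |

In the regimes of Corollaries 3.8 and 3.9, three conclusions follow.

- **Unavoidable Overhead.** Order $r$ requires $m\ge r-(r-1)/S-o(1)$. Lu et al. observe $m\le1.5$. At that cost, a second-order method has asymptotic speedup at most $2$, whatever the value of $p$.
- **Optimality of the Window.** No deterministic solver, including Anderson acceleration, improves the worst-case error of Algorithm 1 by more than a constant factor. For $r=1$ and plain SGD, Algorithm 1 is large-batch SGD with the linear scaling rule (Goyal et al., 2017). On the whole first stair, large-batch SGD is therefore already optimal among deterministic methods.
- **Gain from Randomization.** At the same speedup, sampled corrections reduce the error by a factor of order $\sqrt T\,S^{r/2}$, and no method gains more.

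Every PASO run in Tables 2–7 of Lu et al. has $T/K>(p+1)/2$. In their Table 6, $K$ equals $\lceil T/p\rceil$ for all five window sizes. These speedups lie in the range where no method has a second-order guarantee.

## 5. Limitations and Discussion

Our bounds concern worst-case distance to the sequential iterate. They do not imply a loss of test accuracy on a given network. They count oracle rounds, and they rely on the losses differing between steps, so they do not cover full-batch descent.

For Adam we determine the thresholds but not the full minimax rate. Its constants deteriorate as $\epsilon\to0$.

Three cases remain open: the randomized rate on long horizons, the deterministic rate in low dimension, and the precise transition as $S$ approaches a threshold.

## 6. Conclusion

On a fixed horizon with small steps, $p$ simultaneous gradient evaluations give an optimal asymptotic speedup of $1+(p-1)/r$ at order $r$. A sliding Picard window reaches this limit. For SGD and momentum, randomization improves the error between consecutive thresholds, but the thresholds themselves stay fixed.

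## References

- Araújo, G. H. M., Krzysik, O. A., and De Sterck, H. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- Dogariu, E. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- Gonzalez, X. et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Goyal, P. et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677, 2017.
- Heinrich, S. and Milla, B. The randomized complexity of initial value problems. *J. Complexity* 24, 2008.
- Iserles, A. and Nørsett, S. P. On the theory of parallel Runge–Kutta methods. *IMA J. Numer. Anal.* 10, 1990.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
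- Kacewicz, B. Almost optimal solution of initial-value problems by randomized and quantum algorithms. *J. Complexity* 22, 2006.
- Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Lim, Y. H. et al. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
- Lions, J.-L., Maday, Y., and Turinici, G. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris* 332, 2001.
- Lu, J. et al. PASO: Step parallel stochastic optimization. *ICML*, 2026.
- Minion, M. L. A hybrid parareal spectral deferred corrections method. *Commun. Appl. Math. Comput. Sci.* 5, 2010.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Shih, A. et al. Parallel sampling of diffusion models. *NeurIPS*, 2023.
- Shu, Y. et al. OptEx: Expediting first-order optimization with approximately parallelized iterations. *NeurIPS*, 2024.
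- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Skeel, R. D. and Tam, H.-W. Limits of parallelism in explicit ODE methods. *Numer. Algorithms* 2, 1992.
- Snir, M. Depth-size trade-offs for parallel prefix computation. *J. Algorithms* 7, 1986.
- Woodworth, B. et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- Zhou, L., Shih, A., Meng, C., and Ermon, S. DreamPropeller: Supercharge text-to-3D generation with parallel sampling. *CVPR*, 2024.

## A. Counting Lemmas

In Apps. A–D we assume $S\ge(1+\theta)S_{r+1}$ and set $n=\lceil\theta S/4\rceil\le T$. Since $S_{r+1}=(p+r)/(r+1)$,

$$(p+r)K\le(r+1)(1-\theta/2)T. \tag{4}$$

**Lemma A.1.** *Give each step a rank in $\{0,\dots,r+1\}$ that starts at $0$, never decreases, and changes only in rounds in which the step is queried. Say that a step* skips $j$ *in a round if its rank moves from below $j$ to above $j$. If there are at most $rnK+X$ skips in total, then at least $\theta T/4-X/(r+1)$ steps finish with rank at most $r$.*

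*Proof.* Let $N$ be the number of such steps. There are at most $pK$ rank increases, and the size of each is one plus the number of ranks it skips. Hence

$$(r+1)(T-N)\le(p+r)K+r(n-1)K+X.$$

Apply (4) and $(n-1)K\le\theta T/4$. ∎

For the next lemma, regard every step as queried in an extra round $K+1$. Let $\pi(s,k)$ be the last round before $k$ in which step $s$ is queried, or $0$ if there is none. Let $Q_k$ be the set of steps queried in round $k$ and in at most $r$ earlier rounds.

**Lemma A.2.** *Let $D,\lambda>0$ with $\lambda n\le1$. Suppose nonnegative numbers $D_k(t)$, $0\le t\le T$, satisfy $D_0(t)\ge D$ and*

$$D_k(t)\ge\lambda\sum_{s\in Q_k,\ s\le t}D_{\pi(s,k)}(s-1)\qquad(1\le k\le K+1). \tag{5}$$

*Then $D_{K+1}(T)\ge(\theta T/4)\,\lambda(\lambda n)^rD$.*

*Proof.* When step $t$ is queried in round $k\le K$, let its new rank be the least $j\le r$ that exceeds its old rank and satisfies $D_k(t-1)\ge(\lambda n)^jD$. If there is no such $j$, the new rank is $r+1$.

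A step $s$ with rank $j\le r$ just before round $k$ has then been queried in at most $r$ rounds. It also satisfies $D_{\pi(s,k)}(s-1)\ge(\lambda n)^jD$.

Suppose $n+1$ steps skip $j$ in round $k$, and let $t$ be the last of them. By (5), the other $n$ give $D_k(t-1)\ge\lambda n(\lambda n)^{j-1}D$. The new rank of $t$ is then at most $j$, a contradiction.

So Lemma A.1 applies with $X=0$. Each step that finishes with rank at most $r$ contributes at least $\lambda(\lambda n)^rD$ to (5) at $k=K+1$. ∎

## B. Proof of Theorem 3.3

We use losses that depend on one coordinate, so we may assume $d=1$. Translate so that $w_0=0$, and fix the coins of the method.

### B.1. Construction

Set

$$L_0=\frac{\gamma L}{8\tau},\quad R=\frac{\gamma M}{L_0},\quad a=\frac{L_0}{2(r+1)},\quad c_1=\frac{\theta}{1024\pi(r+1)},\quad q=c_1\gamma\eta a\sqrt n.$$

Then $\eta L_0T\le\gamma/8$ and $q\le1/8$. For $0\le j\le r$, let $\ell_j=Rq^j$. The *nodes of scale $j$* are the multiples $\nu$ of $\ell_j$ with $|\nu|\le R-\ell_j$. Write $\mathrm{clip}_R$ for projection onto $[-R,R]$, and define

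$$f_t'(x)=\frac{L_0}{2}\,\mathrm{clip}_R(x)+a\sum_{j=0}^r\sum_\nu\xi_{t,j,\nu}\,(\ell_j-|x-\nu|)_+.$$

The coefficients $\xi_{t,j,\nu}$ are independent, with density $\rho(u)=2\sin^2(\pi u)$ on $[0,1]$.

For any coefficients in $[0,1]$, the inner sum is $1$-Lipschitz, takes values in $[0,\ell_j]$, and vanishes outside $[-R,R]$. So $f_t'$ is nondecreasing, $L_0$-Lipschitz, and bounded by $L_0R=\gamma M$. The losses are therefore convex and admissible, and (O1) and (O2) apply to all their gradients.

Let two coefficient arrays give losses $f,\tilde f$ and runs $w,\tilde w$. By (O1),

$$\max_t|w_t-\tilde w_t|\le\eta\sum_s|f_s'(w_{s-1})-\tilde f_s'(w_{s-1})|+\eta L_0T\max_t|w_t-\tilde w_t|.$$

Therefore

$$\max_t|w_t-\tilde w_t|\le2\eta\sum_s|f_s'(w_{s-1})-\tilde f_s'(w_{s-1})|. \tag{6}$$

### B.2. Pivots

Let $w^{(j)}$ be the run with all coefficients of scale at least $j$ set to zero. By (6),

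$$|w_t-w_t^{(j)}|\le4\eta Ta\ell_j\le\ell_j/4.$$

Let $\nu_{t,j}$ be the multiple of $\ell_j$ nearest to $w^{(j)}_{t-1}$, with ties broken by a fixed rule. It depends only on coefficients of scale below $j$, and

$$|w_{t-1}-\nu_{t,j}|\le3\ell_j/4. \tag{7}$$

The point $\nu_{t,j}$ is a node. For $j=0$ this holds because $w^{(0)}\equiv0$. For $j\ge1$ it holds because $\ell_j\le R/8$ and every run stays within $\eta TL_0R\le R/8$ of zero. Call $\xi_{t,j,\nu_{t,j}}$ the *$j$-pivot* of step $t$.

Raise the $j$-pivot of step $s$ by $\delta$. The iterates before $w_s$ do not change, and by (7) the gradient $g_s$ rises by some $\delta'\ge a\ell_j\delta/4$. By (6), each later gradient changes by at most $2\eta L_0\delta'$. By (O1) and (O2), every $w_t$ with $t\ge s$ therefore decreases by at least

$$\gamma\eta\delta'-2\eta^2L_0T\delta'\ge\sigma_j\delta,\qquad\sigma_j:=\gamma\eta a\ell_j/8. \tag{8}$$

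A query $(t,x)$ *reads* the coefficients $\xi_{t,j,\nu}$ with $|x-\nu|<\ell_j$. These determine its answer. If it reads the $j$-pivot, then (7) gives

$$|x-w_{t-1}|<2\ell_j. \tag{9}$$

For $j\ge1$ we have $2\ell_j\le\ell_{j-1}/4$, so by (7) the query also reads the $(j-1)$-pivot. Define the rank of a step as the number of its pivots read so far. Then its rank exceeds $j$ exactly when its $j$-pivot has been read.

### B.3. Anti-concentration

Let $\mathcal G_{k,j}$ be generated by all coefficients of scales other than $j$, together with the indices and values of the coefficients read before round $k$. It determines the nodes $\nu_{s,j}$ and the queries of round $k$. For $k=K+1$ it determines the output.

Which coefficients are read next depends only on values already read. So, given $\mathcal G_{k,j}$, the unread coefficients of scale $j$ are still independent with density $\rho$.

The next estimate is of Littlewood–Offord type. Its proof uses the standard integration by parts with the score function.

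**Lemma B.1.** *Let $t\le T+1$ and $x$ be $\mathcal G_{k,j}$-measurable. Let $N$ count the steps $s<t$ whose $j$-pivot is unread before round $k$. On the event $N\ge1$, for every $z>0$,*

$$\Pr\big(|w_{t-1}-x|<z\mid\mathcal G_{k,j}\big)\le\frac{2\pi z}{\sigma_j\sqrt N}.$$

*Proof.* Condition further on every coefficient except these $N$ pivots $u_1,\dots,u_N$. Put $H(u)=\mathrm{clip}_z(x-w_{t-1})$. By (6), $H$ is Lipschitz. By (8), $\partial_iH\ge\sigma_j\mathbf 1\{|w_{t-1}-x|<z\}$ almost everywhere.

The scores $\rho'(u_i)/\rho(u_i)$ are independent, with mean zero and variance $4\pi^2$. Since $\rho(0)=\rho(1)=0$, integration by parts and Cauchy–Schwarz give

$$N\sigma_j\Pr(|w_{t-1}-x|<z)\le\mathbb E\sum_i\partial_iH=-\mathbb E\Big[H\sum_i\frac{\rho'(u_i)}{\rho(u_i)}\Big]\le2\pi z\sqrt N.\qquad∎$$

### B.4. Conclusion

For $1\le j\le r$, call a query $(t,x)$ in round $k$ *$j$-lucky* if (9) holds and at least $n$ steps $s<t$ have their $(j-1)$-pivot unread before round $k$. By Lemma B.1 at scale $j-1$, each query is $j$-lucky with probability at most

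$$\frac{4\pi\ell_j}{\sigma_{j-1}\sqrt n}=32\pi c_1.$$

Let $X$ count the pairs (query, $j$) in which the query is $j$-lucky. By (4), $\mathbb EX\le32\pi c_1rpK\le(r+1)\theta T/32$. So $X\le(r+1)\theta T/8$ with probability at least $3/4$.

Consider the steps that skip $j$ in round $k$. Each has an unread $(j-1)$-pivot before that round, and each receives a query satisfying (9) in it. All but the first $n$ of them thus receive a $j$-lucky query. The total number of skips is therefore at most $rnK+X$. By Lemma A.1, with probability at least $3/4$, at least $\theta T/8$ of the $r$-pivots are never read.

Apply Lemma B.1 with $k=K+1$, $j=r$, $t=T+1$, $x=\hat w$ and $z=\sigma_r\sqrt{\theta T/8}/(8\pi)$. The probability that this many pivots are unread and yet $|\hat w-w_T|<z$ is at most $1/4$. So $|\hat w-w_T|\ge z$ with probability at least $1/2$.

Finally, $\sigma_r=\gamma^2\eta Mq^r/(16(r+1))$ and $q\gtrsim\eta L\sqrt S$, which gives (3). ∎

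## C. Proof of Proposition 3.4

**Construction.** Keep $L_0=\gamma L/(8\tau)$, and put $\mu=L_0/2$ and $R=M/(2L_0)$. Translate so that $\|w_0\|=R$, and fix the coins of the method. Let

$$f_t(x)=\tfrac\mu2\,x^\top(I-G_t/3)\,x.$$

The $G_t$ are independent GOE matrices, with entries of variance $1/d$ off the diagonal and $2/d$ on it. One product $G_tx$ determines the answer to any of the three query types, so we let each query return such a product.

We use three standard bounds (Davidson and Szarek, 2001), valid for $u>0$:

- $\Pr(\|G_t\|>3)\le2e^{-d/4}$.
- A $d'\times T$ standard Gaussian matrix with $d'\ge T$ has least singular value below $\sqrt{d'}-\sqrt T-u$ with probability at most $e^{-u^2/2}$.
- A standard Gaussian vector in $\mathbb R^T$ has norm above $\sqrt T+u$ with probability at most $e^{-u^2/2}$.

If all $\|G_t\|\le3$, the losses are convex and $L_0$-smooth. Induction then gives $\|w_t-w_0\|\le2\eta TL_0R\le R/4$. Hence $\|g_t\|\le M$ and $\|w_t\|\ge R/2$.

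Solving for the identity part of the Hessians gives

$$w_t=\alpha_tw_0+\frac{\eta\mu}3\sum_{s\le t}\tilde\kappa_{t,s}G_sw_{s-1},\qquad\tilde\kappa_{t,s}=\kappa_{t,s}-\eta\mu\sum_{i=s+1}^t\kappa_{t,i}\tilde\kappa_{i-1,s}, \tag{10}$$

for some scalars $\alpha_t$. Since $\eta\mu T\le\gamma/2$, induction gives $\tilde\kappa_{t,s}\in[\gamma/2,1]$.

**Conditioning.** Let $U_0=\{0\}$. For $1\le k\le K+1$, let $U_k$ be spanned by $w_0$, the queries up to round $k$, and the answers before round $k$. The output counts as a query in round $K+1$. By (4), $\dim U_k\le2pK+2\le d/100$.

Fix $k\ge1$ and condition on the answers before round $k$. Let $\Pi$ project onto $U_k^\perp$. Let $P_s$ project onto the orthogonal complement of the queries made to $G_s$ before round $k$.

By orthogonal invariance, each new product reveals one row and column of one matrix, in a basis determined by the past. The blocks $P_sG_sP_s$ are therefore independent GOE matrices on their subspaces, with the original variances. The rest of each $G_s$ is known. Also $\Pi G_s=\Pi P_sG_sP_s$, because the earlier queries and answers lie in $U_k$.

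Write $P_sw_{s-1}=\|P_sw_{s-1}\|u_s$, with $u_s$ a unit vector in the range of $P_s$, and set $z_s=\Pi G_su_s$. Given also $G_1,\dots,G_{s-1}$, the vector $u_s$ is fixed, and $z_s$ is centered Gaussian with covariance $(\Pi+\Pi u_su_s^\top\Pi)/d$. On an enlarged probability space we may therefore write

$$z_s=y_s+\zeta_s\Pi u_s,$$

where all $y_s\sim N(0,\Pi/d)$ and $\zeta_s\sim N(0,1/d)$ are independent.

Except with probability $2e^{-d/200}$, the matrix $[y_1,\dots,y_T]$ has least singular value at least $0.79$, and $\|\zeta\|\le0.2$. The matrix $[z_1,\dots,z_T]$ differs from it by at most $\|\zeta\|$ in Frobenius norm. So its least singular value is at least $1/2$.

**Conclusion.** Put $D_k(t)=\mathrm{dist}(w_t,U_k)^2$ and $\lambda=(\gamma\eta\mu/12)^2$, so that $\lambda n\le1$. On the last event, applying $\Pi$ to (10) gives

$$D_k(t)\ge\lambda\sum_{s\le t}\|P_sw_{s-1}\|^2\ge\lambda\sum_{s\le t}D_{\pi(s,k)}(s-1).$$

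The second inequality holds because all queries to $G_s$ before round $k$ lie in $U_{\pi(s,k)}$.

The total failure probability is at most $2(K+1)e^{-d/200}+2Te^{-d/4}<1/2$. Outside the failure event, Lemma A.2 with $D=R^2/4$ gives

$$\|\hat w-w_T\|^2\ge D_{K+1}(T)\gtrsim\eta^2M^2T(\eta^2L^2S)^r.\qquad∎$$

## D. Proof of Theorem 3.5

**Construction.** Take $w_0=0$, and set

$$\mu=\gamma L/16,\qquad b=M/(r+1),\qquad R=2b/L,\qquad T_0=\lfloor1/(\eta L)\rfloor\ge p.$$

Split the steps into $N=\lceil T/T_0\rceil\le1+2\eta LT$ epochs of at most $T_0$ steps each.

After seeing the queries of round $k$, the adversary picks a unit vector $v_k$ orthogonal to all queries so far and to $v_1,\dots,v_{k-1}$. After seeing the output, it picks orthonormal vectors $z_1,\dots,z_N$, one per epoch, orthogonal to all queries, all $v_k$, and $\hat w$. This needs at most $pK+K+1+N\le(r+3)T$ dimensions.

For step $t$, list in order the vectors $v_k$ of the rounds in which $t$ is queried, followed by the vector of its epoch. Keep at most the first $r+1$ entries, and call them $u_1,\dots,u_l$. Define

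$$f_t(x)=-b\langle u_1,x\rangle+\mu\sum_{i<l}H(\langle u_i-u_{i+1},x\rangle),\qquad H'=\mathrm{clip}_R.$$

This function is convex and $4\mu$-smooth. Its gradient has norm at most $b+\sqrt2\,r\mu R\le M$.

The adversary can answer each query when it is made. Consider a query to $f_t$ in round $k$. If $v_k=u_i$, the query is orthogonal to $u_i,\dots,u_l$, so its answer involves only $u_1,\dots,u_i$, which are already chosen. If $v_k$ was cut from the list, the whole list is already chosen.

**The run.** Let $u$ be one of the vectors $v_k$ or $z_i$, and put $c_u(t)=\langle u,w_t\rangle$. As long as no clipping occurs,

$$c_u(t)=\eta\sum_{s\le t}\kappa_{t,s}\big(y_s-d_s\,c_u(s-1)\big).$$

Here $y_s=d_s=0$ unless $u$ is in the list of step $s$. If it is, then $0\le d_s\le2\mu$ and

$$y_s=b\,\mathbf 1\{u\text{ is first in the list}\}+\mu\sum_{u'\text{ next to }u\text{ in the list}}c_{u'}(s-1).$$

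Each $u$ is in at most $T_0$ lists, so $\eta\sum_sd_s\le\gamma/8$. With $Y_u(t)=\eta\sum_{s\le t}y_s$, we claim that

$$0\le\tfrac\gamma2Y_u(t)\le c_u(t)\le Y_u(t)\le R\quad\text{for all }u\text{ and }t. \tag{11}$$

Suppose this holds before time $t$. All earlier coordinates then lie in $[0,R]$, so no clipping occurs and $0\le y_s\le b+2\mu R$ for $s\le t$. The terms containing $d_s$ subtract between $0$ and $(\gamma/8)Y_u(t)$ in total. Also $Y_u(t)\le\eta T_0(b+2\mu R)\le R$. This proves (11) at time $t$.

**Conclusion.** Put $D_0=D=b/\mu$, $D_k=c_{v_k}$ for $1\le k\le K$, and $D_{K+1}=\sum_ic_{z_i}$. For $s\in Q_k$, the list of $s$ contains $v_k$, or the epoch vector when $k=K+1$. The corresponding $y_s$ is at least $\mu D_{\pi(s,k)}(s-1)$. So (11) gives (5) with $\lambda=\gamma\eta\mu/2$. We have $\lambda n\le1$ because $n\le p$.

Since $\hat w$ is orthogonal to every $z_i$, Cauchy–Schwarz and Lemma A.2 give

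$$\|\hat w-w_T\|\ge\frac{D_{K+1}(T)}{\sqrt N}\ge\frac{\theta T}4\cdot\frac{\gamma\eta b}2\cdot\frac{(\lambda n)^r}{\sqrt{1+2\eta LT}}.$$

As $\lambda n\gtrsim\eta LS$, the theorem follows. ∎

## E. Proof of Theorem 3.6

Write $v=S_r\in[1,p]$. The bounds on queries and rounds follow from the loop conditions and $p/v\le r$. Step $t$ is queried in the rounds $k$ with $kv\in[t,t+p)$. These rounds form a nonempty interval $[\mathrm{first}(t),\mathrm{last}(t)]$, whose endpoints are nondecreasing in $t$.

**Part 1.** Let $\Delta_k(s)$ be the norm of the change in $h_s$ during round $k$. It is zero if $s$ is not queried in that round, and at most $M$ if $k=\mathrm{first}(s)$. In the remaining case, $s$ was also queried in round $k-1$, and (2) gives

$$\Delta_k(s)\le\eta L\sum_{s'<s}\Delta_{k-1}(s'). \tag{12}$$

Fix $t$, let $k=\mathrm{last}(t)$, and let $x_t$ be the last query point of step $t$. No $h_s$ with $s<t$ changes after round $k$. Applying (2) and expanding with (12) gives

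$$L\|x_t-\hat w_{t-1}\|\le\eta L\sum_{s<t}\Delta_k(s)\le M\sum_{j\ge1}(\eta L)^jN_j.$$

Here $N_j$ counts the chains $s_1<\dots<s_j<t$ with $\mathrm{first}(s_1)=k-j+1$.

For such a chain, the interval $[s_1,t+p)$ contains exactly $j$ multiples of $v$. Hence

$$j+p\le t+p-s_1<(j+1)v.$$

This gives $S_{j+1}=(p+j)/(j+1)<S_r$, so $j\ge r$. It also confines the chain to fewer than $(j+1)v$ steps just before $t$, so

$$N_j\le\frac{((j+1)v)^j}{j!}\le(ev)^j.$$

Summing the geometric series yields

$$L\|x_t-\hat w_{t-1}\|\le\delta_r. \tag{13}$$

Since $h_t=\nabla f_t(x_t)$, part 1 follows.

**Part 2.** By part 1 and (2),

$$\|h_t-g_t\|\le\delta_r+\eta L\sum_{s<t}\|h_s-g_s\|. \tag{14}$$

So $\|h_t-g_t\|\le(1+\eta L)^{t-1}\delta_r$, and (2) bounds the error in the iterates. Note that parts 1 and 2 use no property of $\Phi$ other than (2).

**Part 3.** Put $E_t=\hat w_t-w_t$ and $\Gamma=h_t-g_t$, so that $E_t=E_{t-1}-\eta\Gamma$. Gradients of convex $L$-smooth functions are cocoercive, so $\langle\Gamma,x_t-w_{t-1}\rangle\ge\|\Gamma\|^2/L$. With (13) and $\eta L\le1$, this gives

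$$\|E_t\|^2\le\|E_{t-1}\|^2+\frac\eta L\big(2\delta_r\|\Gamma\|-\|\Gamma\|^2\big)\le\|E_{t-1}\|^2+\frac{\eta\delta_r^2}L.$$

Summing over $t$ completes the proof. ∎

## F. Proof of Theorem 3.7

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Set $J=r+\lceil(r+1)/\theta\rceil$ and $B=\lceil12J/\theta\rceil$.

### F.1. A Sampled Pass

**Lemma F.1.** *Let $I$ be an interval of steps. Freeze the arguments of $\Phi$ before $I$ at known values, and let $\tilde g_t,\tilde w_t$ be the exact continuation of the run over $I$. Suppose we hold vectors $h_t$ with $\|h_t-\tilde g_t\|_2\le\Delta$ for $t\in I$. Then, in at most $J(\lceil|I|/B\rceil/p+1)$ rounds, we can compute $\hat y_t$ for all $t\in I$ with*

$$\|\hat y_t-\tilde w_t\|_2\lesssim\eta\sqrt{|I|}\,\Delta+\eta M(\eta L)^r.$$

*Proof.* Split $I$ into $\lceil|I|/B\rceil$ groups of at most $B$ steps. Using fresh randomness, select one step uniformly from each group, independently across groups. Let $\chi_s$ be the size of the group if $s$ is selected, and zero otherwise. Then $\mathbb E\chi_s=1$.

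Define $y_t$ by running the optimizer over $I$ with the vectors

$$(1-\chi_s)h_s+\chi_s\nabla f_s(y_{s-1})$$

in place of gradients. By linearity,

$$y_t-\tilde w_t=-\eta\sum_{s\in I,\ s\le t}\kappa_{t,s}\Big[(1-\chi_s)(h_s-\tilde g_s)+\chi_s\big(\nabla f_s(y_{s-1})-\tilde g_s\big)\Big].$$

Given the earlier randomness, the first terms are centered and independent across groups. Each group contributes variance at most $B\sum_s\|h_s-\tilde g_s\|^2$, where the sum is over that group. Therefore

$$\|y_t-\tilde w_t\|_2\le\eta\sqrt{B|I|}\,\Delta+B\eta L\sum_{s\in I,\ s<t}\|y_s-\tilde w_s\|_2.$$

It follows that $\|y_t-\tilde w_t\|_2\le e^{B\tau}\eta\sqrt{B|I|}\,\Delta$.

It remains to approximate $y$. Given $h$ and $\chi$, each $y_t$ is a known affine function of the gradients at the selected steps up to $t$. These functions satisfy (2) with $B\eta$ in place of $\eta$. Run Algorithm 1 of order $J$ on the selected steps alone. Part 2 of Theorem 3.6 applies, since $eB\eta Lp\le eB\tau T^{-\theta}\le1/2$ for large $T$.

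The bound on rounds follows from $S_J\ge p/J$. The selected gradients are recovered with error $\lesssim M(\eta Lp)^J$. Hence every $y_t$ is recovered with error

$$\lesssim\eta TM(\eta Lp)^J\le\eta M(\eta L)^r\,T^{r+1}(\tau T^{-\theta})^{J-r}\lesssim\eta M(\eta L)^r.\qquad∎$$

### F.2. The Method

**Stage 1.** We compute vectors $h_t$ with

$$\|h_t-\nabla f_t(\Phi_{t-1}(h))\|_2\lesssim M(\eta L\sqrt p)^r\quad\text{for all }t. \tag{15}$$

If $p\le4r/\theta$, Algorithm 1 of order $r$ does this, by part 1 of Theorem 3.6.

Otherwise, process blocks of at most $Bp$ consecutive steps in order, using $\lceil T/(Bp)\rceil$ blocks. Freeze $h$ on finished blocks, and let $\tilde g$ be the exact continuation over the current block. Start with $h=0$ on this block and repeat the following $r$ times:

1. Apply Lemma F.1 to the block, using at most $2J$ rounds.
2. Set $h_t\leftarrow\nabla f_t(\hat y_{t-1})$ throughout the block, using at most $B$ rounds. The first step uses the known starting point of the block.

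Let $\Delta_i$ be the maximum of $\|h_t-\tilde g_t\|_2$ over the block after $i$ repetitions. Then $\Delta_0\le M$ and

$$\Delta_{i+1}\lesssim\eta L\sqrt p\,\Delta_i+M(\eta L)^{r+1}.$$

Hence $\Delta_r\lesssim M(\eta L\sqrt p)^r$. By (2), the left side of (15) is at most $(1+\tau)\Delta_r$ on this block. This proves (15).

**Stage 2.** Apply the recursion (14) in the norm $\|\cdot\|_2$, with the bound (15) in place of $\delta_r$. It gives $\|h_t-g_t\|_2\lesssim M(\eta L\sqrt p)^r$ for the true gradients $g_t$. Now apply Lemma F.1 with $I=\{1,\dots,T\}$ and output $\hat y_T$. Its error is $\lesssim\eta M\sqrt T(\eta L\sqrt p)^r$.

**Rounds.** Stage 2 uses at most $JT/(Bp)+2J$ rounds. If $p\le4r/\theta$, the total is at most $(1+\theta/12)T/S_r+O(1)$. Otherwise it is at most

$$\frac{rT}p\Big(1+\frac{3J}B\Big)+O(1)\le(1+\theta/4)^2\,\frac T{S_r}+O(1).$$

Since $T/S_r\ge T^\theta$, both totals are at most $(1+\theta)T/S_r$ for large $T$. ∎

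## G. Adam Satisfies Definition 3.1

For Adam with learning rate $\alpha$,

$$\phi_t(g)=-\alpha\sum_{u\le t}\frac{\hat m_u}{\sqrt{\hat v_u}+\epsilon}.$$

Here $\hat m_u$ and $\hat v_u$ are the bias-corrected averages of $g_s$ and $g_s^2$, with parameters $\beta_1,\beta_2\in[0,1)$.

Suppose all $|g_s|\le G$. Then $|\hat m_u|\le G$ and $\sqrt{\hat v_u}\le G$. For $s\le u$, the average $\hat m_u$ is affine in $g_s$ with slope in $[0,\beta_1^{u-s}]$, and this slope is at least $1-\beta_1$ when $u=s$. Also, $\sqrt{\hat v_u}$ is $\beta_2^{(u-s)/2}$-Lipschitz in $g_s$. So for $s\le t$, any values of the other arguments, and almost every $g_s$,

$$\frac{1-\beta_1}{G+\epsilon}-\frac{G}{\epsilon^2(1-\sqrt{\beta_2})}\le-\frac1\alpha\frac{\partial\phi_t}{\partial g_s}\le\frac1{(1-\beta_1)\epsilon}+\frac{G}{\epsilon^2(1-\sqrt{\beta_2})}.$$

Taking $G=M$ gives (O1) with $\eta=C\alpha$, where $C$ is the right side. For small enough $G$, the left side is at least $(1-\beta_1)/(4\epsilon)$. This gives (O2) for some $\gamma>0$. Both $C$ and $\gamma$ depend only on $\beta_1,\beta_2,\epsilon$ and $M$. ∎
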